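\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}\newcommand{\LL}{\mathbb L}
\newcommand{\hE}{\widehat{\mathbb E}}\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\cF}{\mathcal F}\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cU}{\mathcal U}
\newcommand{\tN}{\widetilde N}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

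\title{\large\bf Stochastic maximum principle for weighted mean-field systems\\ with jumps and unbounded weight coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Tang and Xiong proved a stochastic maximum principle for weighted mean-field jump-diffusions whose weight equation has bounded coefficients, and left the unbounded case open. We treat that case, for convex control domains, under a growth condition that balances the weight against the noise of the state. For instance, when the noise coefficients of the state are bounded and the cost grows at most linearly in the weight, the drift and volatility coefficients of the weight may grow linearly and its jump coefficient sublinearly. We prove well-posedness up to a possible blow-up time, unique solvability of the adjoint equations in a weighted class, and the maximum principle. The weight need not have any moment of order greater than one. Examples show that the growth exponents cannot be raised, and that the maximum principle can fail for smooth Lipschitz coefficients when the jump coefficient of the weight grows linearly.

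\section{Introduction}

Kurtz and Xiong \cite{KX} considered interacting particles that carry a weight as well as a position. Without common noise, a typical particle obeys the McKean--Vlasov equation
\begin{equation}\label{KX}
\left\{\begin{aligned}
dX(t)&=b(X(t),\mu(t))dt+\sigma(X(t),\mu(t))dW(t),\\
dA(t)&=A(t)\big(\alpha(X(t),\mu(t))dt+\beta^\top(X(t),\mu(t))dW(t)\big),\\
\mu(t)&=\EE\big(A(t)\delta_{X(t)}\big).
\end{aligned}\right.
\end{equation}
Tang and Xiong let a control act on these coefficients \cite{TX1}. In \cite{TX2} they added Poisson jumps, with coefficient $\eta$ for $X$ and $\gamma$ for $A$, and proved a stochastic maximum principle (SMP) on an open convex control domain. Their theorem assumes that $\alpha,\beta,\gamma$ are bounded, and the last section of \cite{TX2} poses the unbounded case as an open problem. This case contains very simple models, such as a growth rate $\alpha(x)=x$ or the likelihood ratio of a linear sensor, $\beta(x)=x$.

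The obstacle is integrability. The $L_{p,q}$-estimate of \cite{TX2} compares two weights in $L^q$ with $q>1$, and it rests on higher moments of $A$. But if $X$ is a Poisson process and $dA=AX\,dW$, then $\EE A(t)^q=\infty$ for all $q>1$ and $t>0$ (Example \ref{ex1}). The adjoint equations then have unbounded coefficients, and their data need not be square integrable.

In this article we solve the problem under a growth condition whose exponents are optimal. Suppose that $\sigma$ and $\eta$ grow at most like $|x|^{1-\rho}$ for some $\rho\in[0,1]$, with exponential moments for the normalized jump sizes if $\rho>0$. For costs of at most linear growth in $A$, we allow
\begin{equation}\label{informal}
\alpha^+=O(|x|^\rho),\qquad \beta=O(|x|^\rho),\qquad \gamma=o(|x|^\rho),
\end{equation}
where the last condition means boundedness if $\rho=0$. The killing rate $\alpha^-$, and the parts of $\beta$ and $\gamma$ attached to noises that do not drive $X$, may have any polynomial growth. The coefficients may also be unbounded in the measure and, for a class of dominated controls, in the control. Under a corresponding condition, the cost may grow faster in $A$; this is how the SMP of \cite{TX2} is recovered. Raising the exponent of $\alpha^+$ or of $\beta$ in \eqref{informal}, or replacing $o$ by $O$ when $\rho>0$, can destroy existence. Moreover, the SMP of \cite{TX2} becomes false if one only deletes the boundedness of $\gamma$, even when the system is well posed for every control (Example \ref{ex3}).

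The proof avoids comparing two weights in $L^q$. We freeze the measure flow, join two pairs (flow, control) by a segment, and estimate the derivative at each point of the segment under a probability measure built from the weight at that point. The adjoint processes are constructed from the same estimate by duality. Finally, the equation $\mu=\EE(A\delta_X)$ is treated as a constraint with a Lagrange multiplier, so that we need only Lipschitz dependence of $\mu$ on the control.

Related weights occur in several places. Le Cavil, Oudjane and Russo \cite{LOR} study uncontrolled McKean equations with Feynman--Kac weights. In partially observed control without mean-field interaction or jumps, Wang, Wu and Xiong \cite{WWX} reach linearly growing sensors by approximation. Xiong and Yang \cite{XY1,XY2} study partially observed jump-diffusion and McKean--Vlasov control with counting observations. Hu, Li and Wen \cite{HLW}, building on an $L\log L$ estimate of Delbaen, Hu and Richou \cite{DHR}, carry out the variational analysis of a quadratic forward-backward system under a measure attached to the optimal trajectory. Our change of measure is in the same spirit, but it varies along the perturbation. We also use three known ideas: the Lyapunov test for non-explosion \cite{Kh}, the link between explosion and loss of the martingale property \cite{Sin}, and the estimation of backward equations by transposition \cite{LZ}.

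Section \ref{sec2} states the problem and the results. Section \ref{sec3} treats the state system, Section \ref{sec4} the adjoint equations, and Section \ref{sec5} the SMP. The examples are in Section \ref{sec6}, and Section \ref{sec7} lists the limits of the results. The letter $K$ denotes a constant, possibly an exponent, that may change from line to line. Time arguments are often suppressed, and left limits are understood in jump integrals.

\section{Problem formulation and main results}\label{sec2}

Let $W$ be an $\RR^{d_1}$-valued Brownian motion. Let $N$ be an independent Poisson random measure with $\sigma$-finite intensity $\nu$ on a standard Borel space $U_0$, and let $\tN$ be the compensated measure. We use the augmented filtration $(\cF_t)$ generated by $W$ and $N$. The control domain $U\subset\RR^{d_2}$ is a convex Borel set. With $\theta(t)=(X(t-),\mu(t),u(t))$, the state system on $[0,T]$ is
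\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(\theta)dt+\sigma(\theta)dW(t)+\int_{U_0}\eta(\theta,z)\tN(dt,dz),\\
dA(t)&=A(t-)\Big(\alpha(\theta)dt+\beta^\top(\theta)dW(t)+\int_{U_0}\gamma(\theta,z)\tN(dt,dz)\Big),\\
\mu(t)&=\EE\big(A(t)\delta_{X(t)}\big),\qquad X(0)=x_0\in\RR^d,\quad A(0)=a_0>0.
\end{aligned}\right.
\end{equation}
We fix $I\subset\{1,\dots,d_1\}$ and a Borel set $U_1\subset U_0$ such that the column $\sigma^i$ vanishes for $i\notin I$ and $\eta(\cdot,z)=0$ for $z\notin U_1$. These sets record which noises may drive $X$. We write $\br x=(1+|x|^2)^{1/2}$, $\br{\mu,\varphi}=\int\varphi\,d\mu$, and $\|\cdot\|_j$ for the norm of $L^j(\nu)$.

\begin{definition}
Fix an integer $m\ge1$. For a Banach space $E$, let $\LL(E)$ be the space of $C^1$ maps $\varphi:\RR^d\to E$ with $|\nabla\varphi(y)|/|y|^m\to0$ as $|y|\to\infty$, normed by
\[\|\varphi\|=|\varphi(0)|+\sup_y\br y^{-m}|\nabla\varphi(y)|.\]
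Put $\LL=\LL(\RR)$. Let $\cM$ be the set of finite positive measures on $\RR^d$ with a finite moment of order $m+1$. For $\mu\in\cM-\cM$ put $\|\mu\|=\sup\{\br{\mu,\varphi}:\varphi\in\LL,\ \|\varphi\|\le1\}$.
\end{definition}

For $\mu\in\cM$ we have $\|\mu\|\le\int\br y^{m+1}\mu(dy)\le(m+2)\|\mu\|$. The space $\LL$ is separable and $C^1_c$ is dense in it. By the Riesz representation theorem, $\cM$ is closed in $\LL^*$ and hence complete.

\begin{definition}
A map $\phi:\RR^d\times\cM\times U\to E$ is $C^1$ if there are continuous maps $\phi_x,\phi_\mu,\phi_u$, with values in $E^d$, $\LL(E)$, $E^{d_2}$, such that for all $\theta_0,\theta_1$,
\[\phi(\theta_1)-\phi(\theta_0)=\int_0^1\partial\phi\big(\theta_0+s(\theta_1-\theta_0)\big)[\theta_1-\theta_0]\,ds,\]
where $\partial\phi[y,\dot\mu,v]=\phi_xy+\br{\dot\mu,\phi_\mu}+\phi_uv$. A further variable $a\in(0,\infty)$ is treated like $x$.
\end{definition}

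The hypotheses involve three fixed parameters: $\vartheta\in\{0,1\}$, $\rho\in[0,1]$ and $\ell\ge1$. Put
\[\Lambda=\Lambda(x,u)=\br x+\vartheta|u|.\]
Thus $\vartheta=0$ means that the bounds on the coefficients are uniform in the control, as in \cite{TX2}. \emph{Each bound in the three hypotheses is required on every ball $\|\mu\|\le L$, with constants that may depend on $L$ and on the index $j$.}

\begin{hypothesis}\label{H1}
\begin{enumerate}[(1)]
\item The maps $b,\sigma,\alpha,\beta$ are $C^1$. The maps $\eta,\gamma$ are jointly measurable, and are $C^1$ with values in $L^j(\nu)$ for every $j\in[2,\infty)$.
\item $|b_x|+|\sigma_x|+\|\eta_x\|_j\le K$ for $j\ge2$.
\item The norms of the six coefficients and of their first derivatives are at most $K\Lambda^K$, and $1+\gamma\ge K^{-1}\Lambda^{-K}$.
\end{enumerate}
\end{hypothesis}

The number $\ell$ is the order of growth of the cost in $a$. By It\^o's formula, $A^\ell$ solves an equation of the same form as $A$, with coefficients $(\alpha_\ell,\ell\beta,\gamma_\ell)$, where
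\[\gamma_\ell=(1+\gamma)^\ell-1,\qquad \alpha_\ell=\ell\alpha+\tfrac12\ell(\ell-1)|\beta|^2+\int(\gamma_\ell-\ell\gamma)d\nu.\]
In the basic case $\ell=1$ these are just $\gamma$ and $\alpha$. Put
\[\Gamma=\|\gamma_\ell1_{U_1}\|_2,\qquad \kappa=\alpha_\ell^++\sum_{i\in I}|\beta^i||\sigma^i_x|+\int|\gamma_\ell|\big(|\eta_x|+|\eta_x|^8\big)d\nu.\]
We write $\phi=o(\Lambda^s)$ if for every $\epsilon>0$ there is $K_\epsilon$ with $\phi\le\epsilon\Lambda^s+K_\epsilon$. For $s=0$ this means that $\phi$ is bounded above.

\begin{hypothesis}\label{H2}
\begin{enumerate}[(1)]
\item The triple $(g,h,k)=(b,\sigma,\eta)$ satisfies, with $\zeta=|k|/\Lambda^{1-\rho}$ and for all $j\ge2$,
\begin{equation}\label{growth}
|g|\le K\Lambda,\qquad |h|\le K\Lambda^{1-\rho},\qquad
\begin{cases}\int\zeta^jd\nu\le K&\text{if }\rho=0,\\ \int\zeta^2e^{j\zeta}d\nu\le K&\text{if }\rho>0.\end{cases}
\end{equation}
\item $\sum_{i\in I}|\beta^i|+\Gamma\le K\Lambda^\rho$.
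\item One of the following holds:
\begin{enumerate}[(a)]
\item $\kappa=o(\Lambda^\rho)$;
\item $\kappa\le K\Lambda^\rho$ and $\Gamma=o(\Lambda^\rho)$;
\item $U_1=\emptyset$ and $\kappa=o(\Lambda^{2\rho})$.
\end{enumerate}
\end{enumerate}
\end{hypothesis}

Since $\kappa\le\alpha_\ell^++K\sum_{i\in I}|\beta^i|+K\Gamma$, condition \eqref{informal} falls under (b) with $\ell=1$. When $\rho=1$ and $\eta_x=0$, alternative (a) also admits a linearly growing $\gamma$.

Let $\cU$ be the set of predictable $U$-valued processes with $\EE\int_0^T|u|^2dt<\infty$. If $\vartheta=1$, we require in addition that $|u(t)|\le K\br{\xi(t-)}$ for some finite-dimensional process
\[d\xi=g\,dt+\sum_{i\in I}h^idW^i+\int_{U_1}k\,\tN(dt,dz),\qquad \xi(0)\text{ deterministic},\]
whose predictable coefficients satisfy \eqref{growth} with $\Lambda=\br{\xi(t-)}$. Here $K$ and $\xi$ may depend on $u$. This admits bounded controls, and controls that grow linearly in their own state process. If $\vartheta=0$, we set $\xi=0$. In both cases we fix one $\xi$ for the control under discussion and write
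\[S=(X,\xi),\qquad \Lambda_t=\br{S(t)}.\]

A \emph{solution} of \eqref{state} on a compact interval is an adapted c\`adl\`ag pair $(X,A)$ that satisfies \eqref{state} with $\mu(\cdot)$ bounded in $\cM$. Let $\cU_{ad}$ be the set of $u\in\cU$ for which there is a solution on $[0,T]$.

\begin{theorem}\label{T1}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $u\in\cU$. Either \eqref{state} has a unique solution on $[0,T]$, or there is $T^*\in(0,T]$ such that it has a unique solution on $[0,t]$ for each $t<T^*$ and $\sup_{t<T^*}\|\mu(t)\|=\infty$. We have $\cU_{ad}=\cU$ in each of the following cases.
\begin{enumerate}[(i)]
\item The constants in Hypothesis \ref{H2} do not depend on $L$.
\item With constants independent of $L$, and for all $j\ge2$,
\[\alpha^++\sum_{i\in I}|\beta^i|+\|\gamma1_{U_1}\|_2\le K,\qquad |b|+|\sigma|+\|\eta\|_j\le K\Big(\Lambda+\int\br y\mu(dy)\Big).\]
\end{enumerate}
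\end{theorem}

Blow-up can occur. Without noise, the choice $b=\br{\mu,1}$, $\alpha=x$, $x_0=a_0=2$ gives $X(t)=2/(1-t)$.

The cost functional is
\[J(u)=\EE\Big(\int_0^Tf(X(t),A(t),\mu(t),u(t))dt+\Phi(X(T),A(T),\mu(T))\Big).\]

\begin{hypothesis}\label{H3}
The functions $f$ and $\Phi$ are $C^1$. With $w=1+a^\ell$,
\[|f|\le K(w\Lambda^K+|u|^2),\qquad |f_x|+a|f_a|+\|f_\mu\|+|f_u|\le K\Lambda^K\big(w+\sqrt w\,|u|\big).\]
The function $\Phi$ satisfies the same bounds with $u=0$.
\end{hypothesis}

\begin{problem}\label{prob}
Minimize $J$ over $\cU_{ad}$.
\end{problem}

As in \cite{TX2}, the Hamiltonian is
\[\cH=a\Big(p\alpha+q^\top\beta+\int r\gamma\,d\nu\Big)+P^\top b+\tr(Q^\top\sigma)+\int R^\top\eta\,d\nu+f.\]
Fix $u\in\cU_{ad}$, and write $\cH(t)$ for $\cH$ evaluated along the state, the control and the adjoint processes. The adjoint equations are
\begin{equation}\label{adj}
\left\{\begin{aligned}
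dp&=-\{\cH_a(t)+\psi(t,X)\}dt+q^\top dW+\int_{U_0}r\,\tN(dt,dz),\\
dP&=-\{\cH_x(t)+A\nabla\psi(t,X)\}dt+Q\,dW+\int_{U_0}R\,\tN(dt,dz),\\
p(T)&=\Phi_a+\psi^\Phi(X(T)),\qquad P(T)=\Phi_x+A(T)\nabla\psi^\Phi(X(T)),\\
\psi(t,y)&=\EE\,\cH_\mu(t;y),\qquad \psi^\Phi(y)=\EE\,\Phi_\mu(X(T),A(T),\mu(T);y).
\end{aligned}\right.
\end{equation}
Here $p,P$ are adapted and c\`adl\`ag, $q,r,Q,R$ are predictable, and the stochastic integrals are local martingales. To specify the integrability of a solution, put
\begin{equation}\label{D}
M(t)=\big(A(t)/a_0\big)^\ell e^{-\int_0^t\alpha_\ell ds},\qquad D=\tfrac12(1+M).
\end{equation}
Let $|k|_\circ=\|k\|_2+\|k\|_{16}$, let $|R|_*=\sup\{\int|R||k|d\nu:|k|_\circ\le1\}$ be the dual norm, and set
\[\mathsf n=|P|+|Q|+|R|_*+A\big(|p|+|q|+|r|_*\big).\]
We consider solutions such that
\begin{equation}\label{class}
\EE\Big[D(T)\sup_{t\le T}\Big(\frac{|P|+A|p|}{D}\Big)^{4/3}\Big]<\infty,\qquad \EE\int_0^T\Lambda_t^j\,\mathsf n(t)dt<\infty\quad\text{for all }j.
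\end{equation}

\begin{theorem}\label{T2}
Under Hypotheses \ref{H1}--\ref{H3}, for every $u\in\cU_{ad}$ the system \eqref{adj} has exactly one solution satisfying \eqref{class}.
\end{theorem}

Our main result is the following.

\begin{theorem}[Stochastic maximum principle]\label{T3}
Assume Hypotheses \ref{H1}--\ref{H3}. Let $\bar u\in\cU_{ad}$, and evaluate $\cH$ along $\bar u$, its state, and the adjoint processes of Theorem \ref{T2}. If $v$ is bounded and predictable and $\bar u+v$ is $U$-valued, then $\bar u+\epsilon v\in\cU_{ad}$ for small $\epsilon>0$, and
\begin{equation}\label{gateaux}
\lim_{\epsilon\downarrow0}\frac{J(\bar u+\epsilon v)-J(\bar u)}{\epsilon}=\EE\int_0^T\cH_u(t)\cdot v(t)\,dt.
\end{equation}
If $\bar u$ solves Problem \ref{prob}, then for a.e.\ $t$, $\PP$-a.s.,
\begin{equation}\label{smp}
\cH_u(t)\cdot(u'-\bar u(t))\ge0\qquad\text{for all }u'\in U.
\end{equation}
In particular, an optimal control satisfies $\cH_u(t)=0$ when $U$ is open.
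\end{theorem}

\begin{remark}
The setting of \cite{TX2} is the case $\vartheta=\rho=0$, $m=1$, $\ell=2$, and it falls under Theorem \ref{T1}(ii). For this comparison we read \cite{TX2} with the usual conventions: predictable controls, the natural filtration, a standard mark space, and continuous first derivatives, as its proof requires. In that setting $A$ and $D$ have all moments, so the square-integrable adjoint processes satisfy \eqref{class}. Hence Theorem \ref{T3} contains the SMP of \cite{TX2}.
\end{remark}

The last theorem shows that the exponents in Hypothesis \ref{H2} cannot be improved.

\begin{theorem}[Sharpness]\label{T4}
Let $\ell=1$ and $\vartheta=0$.
\begin{enumerate}[(1)]
\item Let $\rho\in[0,1]$ and $\delta>0$. In each case below there are coefficients independent of $(\mu,u)$, satisfying Hypotheses \ref{H1} and \ref{H2}(1), such that $\sup_{t\le1}\EE(A(t)\br{X(t)})=\infty$. Thus \eqref{state} has no solution on $[0,1]$.
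\begin{enumerate}[(i)]
\item $\beta=\gamma=0$ and $|\alpha|\le K\Lambda^{\rho+\delta}$.
\item $\alpha=\gamma=0$ and $|\beta|\le K\Lambda^{\rho+\delta}$.
\item $\rho>0$, $\beta=0$ and $|\alpha|+\|\gamma\|_2\le K\Lambda^\rho$.
\item $\rho>0$, $\eta=\beta=\gamma=0$ and $|\alpha|\le K\Lambda^{2\rho}$.
\end{enumerate}
\item There is a problem with open $U$, $\alpha=\beta=0$, and smooth coefficients with bounded first derivatives, that satisfies Hypotheses \ref{H1}--\ref{H3} with $\rho=1$, except that Hypothesis \ref{H2}(3) is weakened to $\kappa\le K\Lambda$. In this problem $\cU_{ad}=\cU$, and there is an optimal control for which \eqref{adj} has exactly one solution satisfying \eqref{class} but \eqref{smp} fails.
\end{enumerate}
\end{theorem}

\section{Existence and uniqueness for the state system}\label{sec3}

Assume Hypotheses \ref{H1} and \ref{H2}. Fix $L>0$ and $u^0\in\cU$, with its process $\xi$. Let $\cN$ be the convex set of pairs $\pi=(\mu,u)$, where $\mu:[0,T]\to\cM$ is Borel with $\|\mu(t)\|\le L$, and $u$ is predictable and $U$-valued with $|u-u^0|\le1$. A \emph{direction} is a pair $e=(\dot\mu,v)$, consisting of a deterministic Borel flow in $\cM-\cM$ and a predictable process, such that
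\[|e|_\infty:=\sup_{t,\omega}\big(\|\dot\mu(t)\|+|v(t)|\big)<\infty.\]
All constants in this section are uniform over $\cN$.

For $\pi\in\cN$, let $(X,A)=(X^\pi,A^\pi)$ solve the first two equations of \eqref{state} with the given flow $\mu$. The equation for $X$ is Lipschitz, and $\tilde A=\ln A$ is given by
\begin{equation}\label{log}
d\tilde A=\tilde\alpha\,dt+\beta^\top dW+\int\tilde\gamma\,\tN(dt,dz),
\end{equation}
where $\tilde\gamma=\ln(1+\gamma)$ and $\tilde\alpha=\alpha-\frac12|\beta|^2+\int(\tilde\gamma-\gamma)d\nu$. By Hypothesis \ref{H1}(3) and H\"older's inequality, $\tilde\alpha$ and $\tilde\gamma$ are again $C^1$ with polynomial bounds. Since $\Lambda(X(t-),u(t))\le K\Lambda_{t-}$, the bounds of the hypotheses hold along the trajectory with $\Lambda=\Lambda_{t-}$. The process $D$ of \eqref{D} satisfies
\[dD=D(t-)\Big(\hat\beta^\top dW+\int\hat\gamma\,\tN(dt,dz)\Big),\qquad (\hat\beta,\hat\gamma)=\frac{M(t-)}{1+M(t-)}\,(\ell\beta,\gamma_\ell).\]

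\begin{lemma}\label{L1}
The process $D$ is a martingale. Let $d\hP=D(T)d\PP$ and
\[G=\Big(\sup_{t\le T}\Lambda_t\Big)\exp\int_0^T\kappa\,dt.\]
Then $\hE G^j\le K_j$ for all $j$. The constants $K_j$ do not depend on those of Hypothesis \ref{H1}.
\end{lemma}

\begin{proof}
Write $dS=g\,dt+h\,dW+\int k\,\tN(dt,dz)$. This triple satisfies \eqref{growth}, with $h^i=0$ for $i\notin I$ and $k=0$ off $U_1$. In particular $|g+h\hat\beta|\le K\Lambda$. We first find functions $V(t,y)>0$ for which the drift of $DV(t,S)$ is at most $KDV(t,S)$.

If $\rho=0$, take $V=\br y^j$ with any $j\ge2$. The claim follows from It\^o's formula, the boundedness of $\Gamma$, and the inequalities
\[|V(y+k)-V(y)|\le KV(y)(\zeta+\zeta^j),\qquad |V(y+k)-V(y)-\nabla V\cdot k|\le KV(y)(\zeta^2+\zeta^j).\]

Let $\rho>0$, and put $F(y)=\br y^\rho$, $\Delta=F(y+k)-F(y)$ and $\zeta=|k|\br y^{\rho-1}$. Then
\begin{equation}\label{Delta}
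|\Delta|\le K\zeta,\qquad|\Delta-\nabla F\cdot k|\le K\zeta^2.
\end{equation}
For $|k|\le\br y/2$ this is Taylor's formula. For $|k|>\br y/2$ it follows from $|\Delta|\le|k|^\rho\le2\zeta$ and $\zeta\ge1/2$. With $V=e^{\lambda(t)F}$, the drift of $DV$ is $DV\mathcal A$, where
\begin{align*}
\mathcal A={}&\lambda'F+\lambda\nabla F\cdot(g+h\hat\beta)+\tfrac\lambda2\tr(h^\top\nabla^2Fh)+\tfrac{\lambda^2}2|h^\top\nabla F|^2\\
&+\int_{U_1}\big(e^{\lambda\Delta}-1-\lambda\nabla F\cdot k\big)d\nu+\int_{U_1}\hat\gamma\big(e^{\lambda\Delta}-1\big)d\nu.
\end{align*}
By \eqref{growth}, \eqref{Delta} and the Cauchy--Schwarz inequality, for $0\le\lambda\le\bar\lambda$,
\[\mathcal A\le(\lambda'+K_0\lambda)\Lambda^\rho+K_{\bar\lambda}(1+\lambda\Gamma),\]
where $K_0$ does not depend on $\bar\lambda$. We obtain $\mathcal A\le K$ as follows.
\begin{itemize}
\item In case (a), take $\lambda=e^{-K_1t}$ with $K_1$ large, and use $\Gamma\le K\Lambda^\rho$.
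\item In case (b), take any $c>0$ and solve $\lambda'=-K_0\lambda-1$, $\lambda(T)=c$. With $\bar\lambda=\lambda(0)$ we have $K_{\bar\lambda}\bar\lambda\Gamma\le\Lambda^\rho+K$.
\item In case (c), use $F=\br y^{2\rho}$ instead. The jump terms are absent, so $\mathcal A\le(\lambda'+K_1\lambda+K_1\lambda^2)\Lambda^{2\rho}$. Take $\lambda=e^{-2K_1t}$.
\end{itemize}

In all cases $e^{-Kt}DV$ is a nonnegative local supermartingale. With $\tau_n=\inf\{t:\Lambda_t\ge n\}$, optional stopping gives $\EE[D(\tau_n);\tau_n\le T]\le\epsilon_n$. If $\rho=0$, we can take $\epsilon_n=Kn^{-j}$ for any $j$. If $\rho>0$, we can take $\epsilon_n=Ke^{-cn^\rho}$, for some $c>0$ in case (a) and for any $c>0$ in case (b), and $\epsilon_n=Ke^{-cn^{2\rho}}$ for some $c>0$ in case (c).

The process $D(\cdot\wedge\tau_n)$ is a martingale, because $|\hat\beta|$ and $\|\hat\gamma\|_2$ are bounded on $[0,\tau_n]$. Hence $\EE D(T)\ge1-\epsilon_n\to1$, and $D$ is a martingale. Therefore $\hP(\sup_t\Lambda_t>n)\le\epsilon_n$. Together with the bound on $\kappa$ in the corresponding case, this gives all moments of $G$.
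\end{proof}

The measure $\hP$ depends on $\pi$. We write $\hE_s$ for its conditional expectation given $\cF_s$, and $\hat L^j=L^j(\hP)$. From \eqref{D} and $\alpha_\ell\le\kappa$,
\begin{equation}\label{dom}
\PP\le2\hP,\qquad A(t)\le1+A(t)^\ell\le KG\,D(t).
\end{equation}
In particular, $\sup_t\Lambda_t$ has all moments under $\PP$, and $J$ is finite on $\cU_{ad}$ under Hypothesis \ref{H3}.

We use Kunita's inequality in the following form \cite{MR}. For a jump measure with predictable compensator $\nu_t(dz)dt$ and $j\ge2$, the $j$th moment of the supremum of the compensated integral of $k$ is at most a constant times the expectation of $\int\{(\int|k|^2d\nu_t)^{j/2}+\int|k|^jd\nu_t\}dt$. By Girsanov's theorem, under $\hP$ the process $W-\int\hat\beta\,dt$ is a Brownian motion and $N$ has compensator $(1+\hat\gamma)\nu(dz)dt$. Moreover $|\hat\beta|+\|\hat\gamma\|_2\le K\Lambda^K$. So every process $dZ=g\,dt+h\,dW+\int k\,\tN(dt,dz)$ satisfies
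\begin{equation}\label{kunita}
\hE_s\sup_{[s,t]}|Z-Z(s)|^4\le K\,\hE_s\int_s^t\Lambda^K\big(|g|+|h|+\|k\|_2+\|k\|_8\big)^4dt'.
\end{equation}

\begin{lemma}\label{L2}
Let $\delta>0$. Consider a family of random variables $\chi$, each $\cF_t$-measurable and satisfying $\hE|\chi/D(t)|^{1+\delta}\le K$ for some $t\le T$ and some $\pi\in\cN$. This family is uniformly integrable under $\PP$.
\end{lemma}

\begin{proof}
By \eqref{D}, \eqref{log} and \eqref{kunita}, $\hE\sup_t|\ln M(t)|\le K$. Hence
\[\hP(|\chi|>c)\le\hP\big(|\chi|/D(t)>\sqrt c\big)+\hP\big(D(t)>\sqrt c\big)\longrightarrow0\]
uniformly as $c\to\infty$. It remains to note that
\[\EE[|\chi|;|\chi|>c]=\hE[|\chi|/D(t);|\chi|>c]\le K\hP(|\chi|>c)^{\delta/(1+\delta)}.\qedhere\]
\end{proof}

A \emph{source} is a predictable process $\mathsf s=(g,h,k;g^0,h^0,k^0)$ whose components have the same types as $(b,\sigma,\eta;\alpha,\beta,\gamma)$. Its size is $|\mathsf s|=|g|+|h|+|k|_\circ+|g^0|+|h^0|+|k^0|_\circ$. The linearized system for $Z=(Y,\tilde B)$ is
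\begin{equation}\label{lin}
\left\{\begin{aligned}
dY&=(b_xY+g)dt+\sum_i(\sigma^i_xY+h^i)dW^i+\int(\eta_xY+k)\tN(dt,dz),\\
d\tilde B&=\Big(\dot\alpha-\beta^\top\dot\beta-\int\frac{\gamma\dot\gamma}{1+\gamma}d\nu\Big)dt+\dot\beta^\top dW+\int\frac{\dot\gamma}{1+\gamma}\tN(dt,dz),
\end{aligned}\right.
\end{equation}
where $\dot\alpha=\alpha_xY+g^0$, $\dot\beta=\beta_xY+h^0$ and $\dot\gamma=\gamma_xY+k^0$. By the product rule, $B=A\tilde B$ satisfies
\begin{equation}\label{B}
dB=(\alpha B+A\dot\alpha)dt+(\beta B+A\dot\beta)^\top dW+\int(\gamma B+A\dot\gamma)\tN(dt,dz).
\end{equation}

\begin{lemma}\label{L3}
Let $|\mathsf s(t)|\le\lambda(t)\Lambda_{t-}^j$, where $\lambda$ is deterministic and bounded. Let $Z$ solve \eqref{lin} on $[s,T]$ with $Z(s)$ bounded and $\cF_s$-measurable. Then, with $K$ depending on $j$ but not on $\lambda$,
\[\hE_s\sup_{[s,t]}|Z|^4\le K\,\Theta^{1/2}\,\hE_sG^K,\qquad\text{where }\ \Theta=|Z(s)|^8+\int_s^t\lambda^8dt'.\]
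\end{lemma}

\begin{proof}
Under $\PP$, Hypothesis \ref{H1}(2) bounds the drift of $|Y|^8$ by $K(|Y|^8+|\mathsf s|^8)$. Passing to $\hP$ adds
\[8|Y|^6\sum_i\hat\beta^i\,Y\cdot(\sigma_x^iY+h^i)+\int\hat\gamma\big(|Y+\eta_xY+k|^8-|Y|^8\big)d\nu.\]
Since $\big||y+y'|^8-|y|^8\big|\le K(|y|^7|y'|+|y'|^8)$, this is at most
\[K\kappa|Y|^8+K|Y|^7\big(|\hat\beta||h|+\|\hat\gamma\|_2\|k\|_2\big)+K\|\hat\gamma\|_2\|k\|_{16}^8.\]
By Young's inequality, the $\hP$-drift of $|Y|^8$ is at most $K_2(1+\kappa)|Y|^8+K\lambda^8\Lambda^K$. Localization and Fatou's lemma give, for $s\le t'\le t$,
\[\hE_s\Big[e^{-K_2\int_s^{t'}(1+\kappa)}|Y(t')|^8\Big]\le K\Theta\,\hE_sG^K.\]
The reciprocal of the exponential factor is at most $KG^K$. By the Cauchy--Schwarz inequality, for any fixed $j'$,
\[\hE_s\big[\Lambda_{t'}^{j'}|Y(t')|^4\big]\le K\Theta^{1/2}\,\hE_sG^K.\]
In the norms of \eqref{kunita}, all integrands in \eqref{lin} are at most $K\Lambda^K(|Y|+\lambda)$. Applying \eqref{kunita} finishes the proof.
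\end{proof}

For a direction $e=(\dot\mu,v)$, let $Z^{\pi,e}$ solve \eqref{lin} with $Z(0)=0$ and with the source
\begin{equation}\label{source}
\mathsf s^e=\big(\br{\dot\mu,\phi_\mu}+\phi_uv\big)_{\phi=b,\sigma,\eta;\alpha,\beta,\gamma}.
\end{equation}
Fix $t$ and a $C^1$ function $F(x,a,\mu,u)$. Evaluating everything at time $t$, write
\[F^\pi=F(X,A,\mu,u),\qquad \dot F^{\pi,e}=F_xY+F_aB+\br{\dot\mu,F_\mu}+F_uv.\]

\begin{lemma}\label{L4}
Suppose that either $F$ satisfies the bounds on $f$ in Hypothesis \ref{H3} and $C_t:=1+(\EE|u^0(t)|^2)^{1/2}<\infty$, or $F$ satisfies the bounds on $\Phi$ and $C_t:=1$. Then:
\begin{enumerate}[(i)]
\item $\EE|\dot F^{\pi,e}|\le KC_t|e|_\infty$;
\item $\EE F^{\pi_1}-\EE F^{\pi_0}=\int_0^1\EE\dot F^{\pi_s,\pi_1-\pi_0}ds$, where $\pi_s=\pi_0+s(\pi_1-\pi_0)$;
\item for fixed $\pi$, $\sup_{|e|_\infty\le1}\EE|\dot F^{\pi',e}-\dot F^{\pi,e}|\to0$ as $|\pi'-\pi|_\infty\to0$.
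\end{enumerate}
\end{lemma}

\begin{proof}
We first differentiate $(X,\tilde A)$ under $\PP$, where no weight appears. Its coefficients are $\phi=b,\sigma,\eta,\tilde\alpha,\beta,\tilde\gamma$, and $Z^{\pi,e}$ solves the system in which each $\phi$ is replaced by $\partial\phi[Y,\dot\mu,v]$.

Consider this linear system with general predictable operators $C_\phi$ in place of $\partial\phi$. Assume that the $x$-parts of $C_b,C_\sigma,C_\eta$ are bounded as in Hypothesis \ref{H1}(2), and that the norms of all $C_\phi$ have bounded moments of every order under $dt\otimes\PP$. The inequalities of Kunita and Gronwall bound $\sup_t|Y|$, and then $\sup_t|\tilde B|$, by $K|e|_\infty$ in every $L^j(\PP)$. The difference of the solutions for two families $C,C'$ solves a system of the same form whose inhomogeneous terms are $(C'_\phi-C_\phi)[Y,\dot\mu,v]$. By H\"older's inequality, its supremum is $o(1)|e|_\infty$ in every $L^j(\PP)$ when $C'-C\to0$ in measure.

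The increment $(X^{\pi'}-X^\pi,\tilde A^{\pi'}-\tilde A^\pi)$ solves such a system, with $e=\pi'-\pi$ and with $C_\phi$ the average of $\partial\phi$ over the segment between the two arguments. So the increment is $O(|\pi'-\pi|_\infty)$. By continuity, both these averages and the derivatives at $\pi'$ converge in measure to the derivatives at $\pi$. Therefore, in $L^2(\PP)$ and as $\pi'\to\pi$,
\begin{equation}\label{frechet}
\begin{gathered}
(X^{\pi'}-X^\pi,\tilde A^{\pi'}-\tilde A^\pi)(t)=Z^{\pi,\pi'-\pi}(t)+o(|\pi'-\pi|_\infty),\\
Z^{\pi',e}(t)-Z^{\pi,e}(t)\to0\quad\text{uniformly in }|e|_\infty\le1.
\end{gathered}
\end{equation}

Next let $\mathsf F=|F_x|+A|F_a|+\|F_\mu\|+|F_u|$. By \eqref{dom}, $\mathsf F/D\le KG^K(1+|u|/\sqrt D)$, and the last term is absent in the second case of the lemma. Since $\hE(|u(t)|^2/D(t))=\EE|u(t)|^2$, Lemma \ref{L1} gives
\begin{equation}\label{data}
\|\mathsf F/D(t)\|_{\hat L^{3/2}}\le KC_t.
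\end{equation}
By Lemma \ref{L3} and H\"older's inequality, $\|\dot F^{\pi,e}/D(t)\|_{\hat L^{12/11}}\le KC_t|e|_\infty$. This proves (i). By Lemma \ref{L2}, it also shows that the variables $\dot F^{\pi,e}$, $\pi\in\cN$, $|e|_\infty\le1$, are uniformly integrable under $\PP$. If $\pi_n\to\pi$ and $|e_n|_\infty\le1$, then $\dot F^{\pi_n,e_n}-\dot F^{\pi,e_n}\to0$ in probability by \eqref{frechet}. This proves (iii).

Finally, by \eqref{frechet} the curve $s\mapsto(X^{\pi_s},\tilde A^{\pi_s})(t)$ is $C^1$ in $L^2(\PP)$. Integrating a jointly measurable version of its derivative gives a version of the curve that is absolutely continuous almost surely. The pathwise chain rule yields $F^{\pi_1}-F^{\pi_0}=\int_0^1\dot F^{\pi_s,\pi_1-\pi_0}ds$. Now (ii) follows from (i) and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $\Psi^\pi(t)=\EE(A^\pi(t)\delta_{X^\pi(t)})$. The $\LL^*$-valued process $A\delta_X$ is continuous in probability, and its norm is at most $KG^{m+2}D$. By Lemmas \ref{L1} and \ref{L2}, $\Psi^\pi$ is a bounded continuous flow in $\cM$.

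Apply Lemma \ref{L4}(ii) to $F=a\varphi(x)$ with $\|\varphi\|\le1$. Here $|\dot F|\le KG^KD(t)|Z(t)|$, so Lemma \ref{L3} gives
\begin{equation}\label{lip}
\|\Psi^{\pi_1}(t)-\Psi^{\pi_0}(t)\|^8\le K\int_0^t\|\mu_1(s)-\mu_0(s)\|^8ds+K\sup_{s,\omega}|u_1-u_0|^8.
\end{equation}
Since $L$ is arbitrary, Gronwall's inequality gives uniqueness on every interval $[0,t]$.

The retraction $\Pi_L\mu=\min(1,L/\|\mu\|)\mu$ is $2$-Lipschitz on $\cM$. By \eqref{lip}, an iterate of $\mu\mapsto\Psi^{(\Pi_L\mu,u)}$ is a contraction on $C([0,T];\cM)$. Let $\mu^{L,u}$ be the fixed point. If $\sup_t\|\mu^{L,u}(t)\|\le L$ for some $L$, we have a solution on $[0,T]$. Otherwise, for $L>\|a_0\delta_{x_0}\|$, let $T_L>0$ be the first time at which $\|\mu^{L,u}\|=L$. Then $\mu^{L,u}$ gives a solution on $[0,T_L]$. By uniqueness these solutions are consistent, and $T_L$ increases strictly to a time $T^*$ with the stated properties.

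In case (i), Lemma \ref{L1} bounds $\|\Psi^\pi\|$ independently of $L$, so blow-up is impossible. In case (ii), $\EE A(t)\le a_0e^{Kt}$, and by It\^o's formula the drift of $A\Lambda_t^{m+1}$ is at most
\[KA\Big\{\Lambda_t^{m+1}+\big(\EE(A\Lambda_t)\big)^{m+1}\Big\}.\]
The function $y(t)=\EE(A(t)\Lambda_t^{m+1})$ is locally bounded on $[0,T^*)$ by Lemma \ref{L1}. H\"older's inequality gives $(\EE(A\Lambda_t))^{m+1}\le(\EE A)^my(t)$. Hence $y(t)\le K+K\int_0^ty\,ds$, which again excludes blow-up.
\end{proof}

For later use, \eqref{lip} and Gronwall's inequality also give
\begin{equation}\label{stab}
\sup_t\|\mu^{L,u}(t)-\mu^{L,u^0}(t)\|\le K\sup_{t,\omega}|u-u^0|\qquad\text{whenever }|u-u^0|\le1.
\end{equation}

\section{The adjoint equations}\label{sec4}

Fix $u\in\cU_{ad}$, its state, and its measure $\hP$. Put $\cH^0=\cH-f$. We first solve the linear system
\begin{equation}\label{bsde}
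\left\{\begin{aligned}
dp&=-(\cH^0_a+c^0)dt+q^\top dW+\int r\,\tN(dt,dz),& p(T)&=\chi^0,\\
dP&=-(\cH^0_x+c^1)dt+Q\,dW+\int R\,\tN(dt,dz),& P(T)&=\chi^1,
\end{aligned}\right.
\end{equation}
for progressively measurable $c=(c^0,c^1)$ and $\cF_T$-measurable $\chi=(\chi^0,\chi^1)$. Put
\[\hat\chi=\frac{|\chi^1|+A(T)|\chi^0|}{D(T)},\qquad\hat c=\frac{|c^1|+A|c^0|}{D},\qquad \|(\chi,c)\|=\|\hat\chi\|_{\hat L^{3/2}}+\int_0^T\|\hat c(t)\|_{\hat L^{3/2}}dt.\]
For a source $\mathsf s$, let
\[\cH^0[\mathsf s]=A\Big(pg^0+q^\top h^0+\int rk^0d\nu\Big)+P^\top g+\tr(Q^\top h)+\int R^\top k\,d\nu.\]

\begin{lemma}\label{L5}
Let $\|(\chi,c)\|<\infty$, and consider a solution of \eqref{bsde} satisfying \eqref{class}. For $\mathsf s$ and $Z$ as in Lemma \ref{L3},
\begin{equation}\label{dual}
(P\cdot Y+pB)(s)+\EE_s\int_s^T\cH^0[\mathsf s]dt=\EE_s\Big[\chi^1\cdot Y(T)+\chi^0B(T)+\int_s^T(c^1\cdot Y+c^0B)dt\Big].
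\end{equation}
Moreover, for every $j$ and every bounded deterministic $\lambda\ge0$, with $\lambda_8(t)=(\int_0^t\lambda^8)^{1/8}$,
\begin{gather}
\Big\|\sup_t\frac{|P|+A|p|}{D}\Big\|_{\hat L^{4/3}}\le K\|(\chi,c)\|,\label{est1}\\
\EE\int_0^T\lambda\Lambda_t^j\,\mathsf n\,dt\le K_j\Big(\lambda_8(T)\|\hat\chi\|_{\hat L^{3/2}}+\int_0^T\lambda_8(t)\|\hat c(t)\|_{\hat L^{3/2}}dt\Big).\label{est2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{lin}, \eqref{B} and the product rule,
\[P\cdot Y+pB+\int_s^\cdot\big(c^1\cdot Y+c^0B-\cH^0[\mathsf s]\big)dt\]
is a local martingale under $\PP$. The jump covariations can be compensated because $\int_0^T\mathsf n\,dt<\infty$ and the jump integrands of $Y$ and $B$ are pathwise bounded in $|\cdot|_\circ$. The time integral has integrable variation, by \eqref{class} and Lemma \ref{L3}. Also $|P\cdot Y+pB|\le D(t)\Xi$, where
\[\Xi=\sup_t|Z|\,\sup_t\frac{|P|+A|p|}{D}\in\hat L^1.\]
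Conditioning on $\cF_t$ under $\hP$ gives $|P\cdot Y+pB|\le D(t)\hE_t\Xi=\EE_t[D(T)\Xi]$. So the local martingale is of class (D), and \eqref{dual} follows.

Take $\mathsf s=0$, and let $Z(s)$ be a unit vector in the direction of $(P,Ap)(s)$. With $\Xi_0=\hat\chi+\int_0^T\hat c\,dt$, formula \eqref{dual}, Bayes' rule and Lemma \ref{L3} give
\[\frac{|(P,Ap)(s)|}{D(s)}\le\hE_s\Big[\Xi_0\sup_{[s,T]}|Z|\Big]\le K\big(\hE_s\Xi_0^{4/3}\big)^{3/4}\big(\hE_sG^K\big)^{1/4}.\]
By right continuity, the resulting bound holds for all $s$ simultaneously. Doob's inequality bounds the supremum of the first factor in $\hat L^{3/2}$ by $K\|(\chi,c)\|$. The supremum of the second factor has all moments. This proves \eqref{est1}.

Now take $s=0$ and $Z(0)=0$. Choose a source with $|\mathsf s|\le6\lambda\Lambda_{t-}^j$ and $\cH^0[\mathsf s]\ge\frac12\lambda\Lambda_t^j\mathsf n$ a.e. Its jump components can be chosen predictably, as multiples of elements of a countable dense subset of the unit ball of $|\cdot|_\circ$. Then \eqref{dual} and Lemma \ref{L3} give \eqref{est2}.
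\end{proof}

The next proof uses three known facts.
\begin{itemize}
\item A BSDE with jumps, with square-integrable data and a driver that is uniformly Lipschitz (with the $L^2(\nu)$ norm on the jump variable), has a unique square-integrable solution \cite{TL}.
\item Every local martingale of $(\cF_t)$ starting at zero is a sum of stochastic integrals against $W$ and $\tN$ \cite[Chapter III, \S4]{JS}.
\item A martingale $\mathsf M$ satisfies $c\,\PP([\mathsf M]_T^{1/2}>c)\le K\EE|\mathsf M(T)|$ for $c>0$. This is Burkholder's inequality \cite{Bu}, applied along partitions of $[0,T]$.
\end{itemize}

\begin{lemma}\label{L6}
If $\|(\chi,c)\|<\infty$, then \eqref{bsde} has exactly one solution satisfying \eqref{class}.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{L5}. For existence, let $\tau_n=\inf\{t\le T:\Lambda_t+|\tilde A(t)|\ge n\}$, with $\inf\emptyset=\infty$, and put
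\[\chi_n=\chi1_{\{\tau_n>T,\ |\chi|\le n\}},\qquad c_n=c\,1_{\{t<\tau_n,\ |c|\le n\}}.\]
These data converge to $(\chi,c)$ in norm, by dominated convergence.

Use the data $(\chi_n,c_n)$, and multiply the drivers in \eqref{bsde} by $1_{\{t<\tau_n\}}$. The resulting system is Lipschitz with bounded data. It has a square-integrable solution, and $(p_n,P_n)$ is bounded by the usual conditional $L^2$ estimate. On $\{\tau_n\le T\}$ the terminal value is zero and the driver vanishes after $\tau_n$. So $(p_n,P_n)$ vanishes on $[\tau_n,T]$, and the integrands vanish on $(\tau_n,T]$. Hence this solution satisfies \eqref{class}, and it solves \eqref{bsde} with data $(\chi_n,c_n)$ and the original coefficients.

By Lemma \ref{L5}, these solutions are Cauchy in the norms of \eqref{class}. Let $(p,q,r,P,Q,R)$ be the limit. Then $(p,P)$ is c\`adl\`ag with terminal value $\chi$, and along a subsequence the integrands converge almost everywhere. Define
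\[\mathsf M(t)=(p,P)(t)-(p,P)(0)+\int_0^t(\cH^0_a+c^0,\ \cH_x^0+c^1)ds,\]
and let $\mathsf M_n$ be the corresponding martingales for the approximations.

Fix $l$. The lower bound on $1+\gamma$ shows that $1/A$ is bounded on the closed interval $[0,\tau_l\wedge T]$. Moreover $|\cH^0_x|+A|\cH^0_a|\le K\Lambda^K\mathsf n$. So \eqref{est1} and \eqref{est2} imply that $\mathsf M_n(t\wedge\tau_l)\to\mathsf M(t\wedge\tau_l)$ in $L^1(\PP)$ for each $t\le T$. Thus $\mathsf M$ is a local martingale. Let $(q',r',Q',R')$ be the integrands in its representation.

By Burkholder's inequality, $[\mathsf M_n-\mathsf M]_{\tau_l\wedge T}\to0$ in probability. Along a subsequence, therefore, $(q_n,Q_n)\to(q',Q')$ a.e.\ for $\PP\otimes dt$, and $(r_n,R_n)\to(r',R')$ a.e.\ for $\PP(d\omega)N(dt,dz)$. The last measure agrees with $\PP\otimes dt\otimes\nu$ on predictable sets. Hence $(q',r',Q',R')=(q,r,Q,R)$, and \eqref{bsde} holds.
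\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By \eqref{data}, $\psi^\Phi\in\LL$ and $\EE f_\mu\in L^1([0,T];\LL)$. Given $\psi\in L^1([0,T];\LL)$, take the terminal values of \eqref{adj} and
\[c^0=f_a+\psi(t,X),\qquad c^1=f_x+A\nabla\psi(t,X).\]
By \eqref{dom}, the contribution of $\psi$ to $\hat c(t)$ is at most $KG^K\|\psi(t)\|$. Together with \eqref{data}, this shows that the data have finite norm. Solve \eqref{bsde} by Lemma \ref{L6}, and define $(\mathcal T\psi)(t)=\EE\,\cH_\mu(t;\cdot)$. Since $\|\cH^0_\mu\|\le K\Lambda^K\mathsf n$, we have $\mathcal T\psi\in L^1([0,T];\LL)$.

The solutions of \eqref{adj} that satisfy \eqref{class} correspond exactly to the fixed points of $\mathcal T$. Apply \eqref{est2} to the difference of two solutions of \eqref{bsde}, with $\lambda(t)=e^{\varpi t}$. This gives
\[\int_0^Te^{\varpi t}\|\mathcal T\psi_1-\mathcal T\psi_2\|dt\le\frac{K}{(8\varpi)^{1/8}}\int_0^Te^{\varpi t}\|\psi_1-\psi_2\|dt,\]
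with $K$ independent of $\varpi$. For large $\varpi$, the map $\mathcal T$ is a contraction.
\end{proof}

\section{Necessary condition}\label{sec5}

\begin{proof}[Proof of Theorem \ref{T3}]
After rescaling, we may assume $|v|\le1$. Let $\bar\mu$ be the flow of $\bar u$. Use Section \ref{sec3} with $u^0=\bar u$ and $L=1+\sup_t\|\bar\mu(t)\|$, and put $u^\epsilon=\bar u+\epsilon v$. By \eqref{stab}, the flow $\mu^\epsilon=\mu^{L,u^\epsilon}$ satisfies $\sup_t\|\mu^\epsilon-\bar\mu\|\le K\epsilon$. For small $\epsilon$ the retraction is thus inactive. So $u^\epsilon\in\cU_{ad}$, and $\mu^\epsilon$ is its flow. Put $\bar\pi=(\bar\mu,\bar u)$, $\pi^\epsilon=(\mu^\epsilon,u^\epsilon)$ and $e=\pi^\epsilon-\bar\pi$. Then $|e|_\infty\le K\epsilon$.

Let $\psi$ and $\psi^\Phi$ be given by \eqref{adj} at $\bar u$. Define
\[F_t=f+a\psi(t,x)-\br{\mu,\psi(t)},\qquad F_\Phi=\Phi+a\psi^\Phi(x)-\br{\mu,\psi^\Phi}.\]
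Along a solution of \eqref{state} the added terms have mean zero. Hence
\[J(u^\epsilon)-J(\bar u)=\int_0^T\EE\big(F_t^{\pi^\epsilon}-F_t^{\bar\pi}\big)dt+\EE\big(F_\Phi^{\pi^\epsilon}-F_\Phi^{\bar\pi}\big),\]
where $F_t$ is evaluated at time $t$ and $F_\Phi$ at time $T$. By Lemma \ref{L4}(ii) and (iii), for a.e.\ $t$,
\[\epsilon^{-1}\EE\big(F_t^{\pi^\epsilon}-F_t^{\bar\pi}-\dot F_t^{\bar\pi,e}\big)\longrightarrow0.\]
Apply Lemma \ref{L4}(i) separately to $f$ and to the terms containing $\psi$. It bounds this quotient by $K(C_t+\|\psi(t)\|)$, which is integrable in $t$. The terminal term is handled in the same way. By dominated convergence,
\begin{equation}\label{exp}
J(u^\epsilon)-J(\bar u)=\EE\int_0^T\dot F_t^{\bar\pi,e}dt+\EE\dot F_\Phi^{\bar\pi,e}+o(\epsilon).
\end{equation}

Let $(\chi,c)$ be the data of the adjoint system, and let $\dot\mu=\mu^\epsilon-\bar\mu$. Then
\begin{align*}
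\dot F_t^{\bar\pi,e}&=c^1\cdot Y+c^0B+\br{\dot\mu(t),f_\mu-\psi(t)}+\epsilon f_u\cdot v,\\
\dot F_\Phi^{\bar\pi,e}&=\chi^1\cdot Y(T)+\chi^0B(T)+\br{\dot\mu(T),\Phi_\mu-\psi^\Phi}.
\end{align*}
For the source \eqref{source} we have $\cH^0[\mathsf s^e]=\br{\dot\mu,\cH^0_\mu}+\epsilon\cH^0_u\cdot v$. Use \eqref{dual} with $s=0$. Since $\dot\mu$ is deterministic, \eqref{exp} becomes
\begin{align*}
J(u^\epsilon)-J(\bar u)={}&\int_0^T\br{\dot\mu(t),\EE\cH_\mu(t)-\psi(t)}dt+\br{\dot\mu(T),\EE\Phi_\mu-\psi^\Phi}\\
&+\epsilon\,\EE\int_0^T\cH_u\cdot v\,dt+o(\epsilon).
\end{align*}
The first two terms vanish by \eqref{adj}. This proves \eqref{gateaux}.

Now let $\bar u$ be optimal, and let $u'\in U$. Take the predictable version of $\cH_u$ obtained from left limits, and apply \eqref{gateaux} with
\[v=\frac{u'-\bar u}{1+|u'-\bar u|}\,1_{\{\cH_u\cdot(u'-\bar u)<0\}}.\]
The limit is nonnegative, so the set in the indicator is $dt\otimes\PP$-null. Letting $u'$ run through a countable dense subset of $U$ gives \eqref{smp}.
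\end{proof}

\section{Three examples}\label{sec6}

The first example satisfies our hypotheses but is beyond the reach of an $L_{p,q}$-estimate with $q>1$. The other two prove Theorem \ref{T4}. Throughout, $\ell=1$, $\vartheta=0$, $a_0=1$, $W$ is scalar, and $\nu$ is a unit point mass, so that $N(t)$ is a standard Poisson process.

\begin{example}[A weight without higher moments]\label{ex1}
Consider
\[dX=b_0(X,\mu,u)dt+dN,\qquad dA=A\,X\,dW,\]
where $b_0$ is bounded and $C^1$ with bounded derivatives. The weight is the likelihood ratio for a linear observation of $X$ in white noise. Hypotheses \ref{H1} and \ref{H2} hold with $\rho=0$ and $I=\emptyset$. So $\cU_{ad}=\cU$, and Theorem \ref{T3} applies to every cost satisfying Hypothesis \ref{H3}. The same is true if the sensor $x$ is replaced by any polynomial.

For $j>1$,
\[A(t)^j=\exp\Big(j\int_0^tX\,dW-\frac{j^2}2\int_0^tX^2ds\Big)\exp\Big(\frac{j(j-1)}2\int_0^tX^2ds\Big).\]
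Since $|X-N|\le K$, the first factor has conditional mean one given $N$, by Novikov's criterion. Hence, for every control and every $t>0$,
\[\EE A(t)^j\ge\EE\exp\Big(\frac{j(j-1)t}4\big((N(t/2)-K)^+\big)^2\Big)=\infty.\]
\end{example}

In the next two examples, $\gamma_0\ge0$ is a smooth function with bounded derivative that equals $n-1$ on $[n-\frac14,n+\frac14]$ for each integer $n\ge1$.

\begin{example}[Loss of existence; proof of Theorem \ref{T4}(1)]\label{ex2}
We may assume $\delta\le1$. Let $\Theta(s)=\int_0^s\br y^{1/\rho-1}dy$ if $\rho>0$, and $\Theta=\sinh$ if $\rho=0$. Write $x=\Theta(s)$. Then $\Theta'\ge1$, $\Theta'(s)\le K\br x^{1-\rho}$ and $\br s^{1+\delta}\le K\br x^{\rho+\delta}$. If $\rho>0$, also $\br s\le K\br x^\rho$. We use two state processes:
\begin{align*}
X&=\Theta(1+N),&&\text{with }b=\eta=\Theta(s+1)-\Theta(s),\quad\sigma=0;\\
X&=\Theta(W),&&\text{with }b=\tfrac12\Theta''(s),\quad\sigma=\Theta'(s),\quad\eta=0.
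\end{align*}
The ratios $\Theta''/\Theta'$, $\Theta'''/\Theta'$ and $\Theta'(s+y)/\Theta'(s)$, $|y|\le1$, are bounded. So both satisfy Hypotheses \ref{H1}(2) and \ref{H2}(1).

(i) Take $X=\Theta(1+N)$ and $\alpha=\br s^{1+\delta}$. Then $\EE A(1)\ge\EE\exp(\frac12N(\frac12)^{1+\delta})=\infty$.

(ii) Take $X=\Theta(W)$ and $\beta=\br s^{1+\delta}$. Let $\tilde s$ solve $d\tilde s=\br{\tilde s}^{1+\delta}dt+dW$, $\tilde s(0)=0$, up to its explosion time $\tau$. Girsanov's theorem up to exit times from bounded intervals, followed by monotone convergence, gives
\[\int_0^1\EE\big(A\br X\big)dt\ge\EE\int_0^1A\br Wdt=\EE\int_0^{1\wedge\tau}\br{\tilde s}dt.\]
On $\{\tau<1\}$ the last integral is infinite, since otherwise Gronwall's inequality would keep $\tilde s$ bounded. This event has positive probability. Indeed, if $W\ge n$ on $[\frac12,1]$, then $y=\tilde s-W\ge0$ satisfies $y'\ge(y+n)^{1+\delta}$ there, and it explodes before time $1$ when $n$ is large.

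(iii) Take $X=\Theta(1+N)$ and $\alpha=\gamma=\gamma_0(s)$. Then $A(t)=N(t)!$, so $\EE A(1)=\sum_ne^{-1}=\infty$.

(iv) Take $X=\Theta(W)$ and $\alpha=2s^2$. Then $\EE A(1)\ge\EE\exp(2(\int_0^1W\,dt)^2)=\infty$, because $\int_0^1W\,dt$ is Gaussian with variance $\frac13$.
\end{example}

\begin{example}[Failure of the maximum principle; proof of Theorem \ref{T4}(2)]\label{ex3}
Let $T=4$, $U=(-\frac14,\frac14)$ and $x_0=1$. Choose $\chi\in C_c^\infty(\RR^2;[0,1])$ with $\chi(0,1)=1$, and with $\chi(t,x)=0$ if $t\ge1$ or $x\ge\frac32$. We regard time as a second state coordinate. Take $\sigma=\alpha=\beta=\Phi=0$ and
\begin{gather*}
\eta(x)=1+\frac{\sin4\pi x}{4\pi},\qquad b=\eta(x)+\chi(t,x)u,\qquad\gamma=\gamma_0(x),\\
f=\int\sin^2(\pi x')\,\mu(dx')-\tfrac18\chi(t,x)u.
\end{gather*}
These data satisfy the conditions stated in Theorem \ref{T4}(2). They also satisfy every assumption of the SMP in \cite{TX2} except the boundedness of $\gamma$.

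\emph{The state.} We have $dX=\chi u\,dt+\eta(X)dN$. Let $\tau$ be the minimum of $1$ and the first jump time, and put $y=\int_0^\tau\chi u\,dt\in[-\frac14,\frac14]$. The map $\phi(y)=y+\sin(4\pi y)/(4\pi)$ sends $[-\frac14,\frac14]$ into itself, and a jump sends $n+y$ to $n+1+\phi(y)$ for integer $n$. After time $\tau$ we have $\chi=0$. Thus, for every control,
\[X(t)=1+N(t)+\phi^{\circ N(t)}(y)\quad(t\ge\tau),\qquad A(t)=N(t)!\,e^{-\int_0^tN(s)ds}.\]
So $A$ is the density process of the probability $\QQ$ under which $1+N$ is a Yule process of rate one. In particular $\QQ(N(t)\ge n)=(1-e^{-t})^n$. All moments of $\mu(t)$ are therefore bounded, and $\cU_{ad}=\cU$. Note also that $A(\tau)=1$, so $\EE y=\EE^{\QQ}y$.

\emph{The control $\bar u=0$ is optimal.} We have $|\phi(y)|\ge|y|$ for $|y|\le\frac14$, and $|\phi(y)|\ge\frac32|y|$ for $|y|\le\frac18$. For $y\ne0$, let $n\ge0$ be the least integer with $(\frac32)^n|y|\ge\frac18$. Then $(\frac23)^n\ge4|y|$, and every iterate $\phi^{\circ j}(y)$ with $j\ge n$ has modulus between $\frac18$ and $\frac14$. For $t\in[3,4]$, the branching property gives
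\[\QQ(N(t)\ge n\mid\cF_\tau)\ge(1-e^{-2})^n\ge(2/3)^n\ge4|y|.\]
On this event $\sin^2(\pi X(t))\ge\frac1{16}$. Hence
\[J(u)=\int_0^4\EE^\QQ\sin^2(\pi X(t))dt-\tfrac18\EE y\ \ge\ \EE^\QQ\big(\tfrac14|y|-\tfrac18y\big)\ \ge\ 0=J(0).\]

\emph{The adjoint processes vanish.} Along $\bar u$ the state $X=1+N$ is an integer, and $\psi(t,x)=\sin^2(\pi x)$. At the positive integers, $\psi=\psi_x=\gamma_x=0$ and $b_x=\eta_x=1$. So zero solves \eqref{adj}.

Consider any solution satisfying \eqref{class}; here $\hP=(\PP+\QQ)/2$. The process $Ap$ and the adjoint of the time coordinate are local martingales with terminal value zero. They are of class (D), as in Lemma \ref{L5}, so they vanish. The adjoint of $X$ solves
\[dP=-(P+R)dt+Q\,dW+R\,d\tN,\qquad P(T)=0.\]
Hence $2^{N(t)-N(s)}P(t)$, $t\ge s$, is a local martingale. By \eqref{class} and H\"older's inequality, it is of class (D) on $[s,s+\delta]$ provided that $\hE16^{N(s+\delta)-N(s)}<\infty$. The expectation under $\PP$ is finite. For small $\delta$, the expectation under $\QQ$ equals
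\[\EE^\QQ c_\delta^{\,1+N(s)},\qquad c_\delta=\frac{e^{-\delta}}{1-16(1-e^{-\delta})}.\]
Since $c_\delta\to1$ as $\delta\downarrow0$, one choice of $\delta$ makes this finite for all $s\le4$. Going backwards from $T$ in steps of length at most $\delta$ gives $P=0$. The integrands then vanish too. As the equation for $P$ is Lipschitz, zero is also its only square-integrable solution.

Consequently $\cH_u(t)=\chi(t,X)(P-\frac18)=-\frac18\chi(t,X)$. This is nonzero on a set of positive $dt\otimes\PP$-measure, although $\bar u$ is optimal and $U$ is open. The proof of Theorem \ref{T4} is complete.
\end{example}

\section{Concluding remarks}\label{sec7}

The SMP of Tang and Xiong extends to unbounded $\alpha,\beta,\gamma$ under Hypotheses \ref{H1}--\ref{H3}, with the same Hamiltonian, once square integrability of the adjoint processes is replaced by \eqref{class}. Example \ref{ex3} explains the term $\int|\gamma||\eta_x|d\nu$ in the growth condition. The weight favours paths with many jumps, each jump amplifies a perturbation, and the resulting change in the cost is invisible to the adjoint equations.

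Hypothesis \ref{H2} is sharp in the sense of Theorem \ref{T4}, but it is not necessary for each individual system. The proofs in Sections \ref{sec4} and \ref{sec5} use it only through Lemma \ref{L1}, so other Lyapunov functions may be used when they give that lemma. When the coefficients are unbounded in $u$, we have treated only the dominated controls of Section \ref{sec2}. We have not considered sufficient conditions or nonconvex control domains.

\end{document}
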